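# Lifted Cover Inequalities and Variable Branching on Random Knapsacks with Few Different Weights: A Threshold at log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the number $\sigma\ge 2$ of different weights in a knapsack affects the size of trees that branch on single variables. Our instances have $n$ items in $\sigma$ classes of equal size. The class weights are uniform in $[1,2]$, the profits are uniform in $[0,1]$, and the capacity is random. All estimates hold in probability.

If $\sigma=\Omega(\log n)$, best-bound branch-and-bound builds a tree of polynomial size. If $\sigma=o(\log n)$, the smallest tree has $\exp(\Theta(\sigma n^{1/(\sigma+1)}))$ nodes, which is superpolynomial. This remains true if every node may use all sequentially up- and down-lifted cover inequalities.

For $\sigma=o(\log n)$, we also find the leading constants. Without cuts, the logarithm of the best-bound tree size is asymptotically $\pi\sqrt{2n\Delta/3}$ for every branching rule, where $\Delta$ is the integrality gap. Lifted cover inequalities multiply the smallest possible logarithm by a factor that lies asymptotically between $1-1/\sigma$ and $\sqrt{1-1/\sigma}$. For fixed $\sigma$, the rescaled gap converges to a functional of a random lattice, and for growing $\sigma$ it converges to an explicit constant.

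## 1 Introduction

We consider knapsack problems $\max\{p^\top x: a^\top x\le\beta,\ x\in\{0,1\}^n\}$. Such a problem is *$\sigma$-sparse* if $a$ has at most $\sigma$ different entries. Hojny and Roy [1] found that about 41% of the knapsacks arising from MIPLIB 2017 are 4-sparse, and they showed that lifted cover inequalities (LCIs) can be separated in polynomial time for fixed $\sigma$. In their experiments, sparse and general knapsacks responded differently to cutting planes, while exact separation gave at most moderate gains. This raises two questions. Does sparsity itself change the difficulty of branch-and-bound? And how much can LCIs achieve once separation is no obstacle?

We study both questions for random instances with $\sigma\ge2$ classes of equal size and for trees that branch on single variables. Our results are the following, all in probability.

* Polynomial trees exist if and only if $\sigma=\Omega(\log n)$, with or without LCIs (Corollary 9).
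* For $\sigma=o(\log n)$, the integrality gap determines the logarithm of the tree size without cuts up to a factor $1+o(1)$. The best and the worst branching rule agree to this precision under best-bound node selection (Theorem 8).
* For fixed $\sigma$, LCIs save a superpolynomial factor. Still, if the smallest tree without cuts has $T$ nodes, then at least $T^{1-1/\sigma-o(1)}$ nodes remain (Theorem 8).
* For $\sigma\to\infty$ with $\sigma=o(\log n)$, the smallest tree, with or without LCIs, has size
$$\exp\Big(\big(\sqrt{\pi/(6e)}+o(1)\big)\,\sigma\, n^{1/(\sigma+1)}\Big).$$

Section 2 determines the integrality gap. Section 3 identifies fractional points that LCIs cannot cut off, and Section 4 derives the tree sizes. In Section 5, we show that branching on whole weight classes avoids the lower bound.

**Related Literature.** Lueker [2] proved that the integrality gap of a knapsack with independent uniform weights and profits is $O(\log^2 n/n)$, and Dyer and Frieze [3] extended this to several rows. Dey, Dubey and Molinaro [4] deduced that branch-and-bound is polynomial on such instances. Up to the ranges of the data, their single-row model is our case $\sigma=n$. Borst, Dadush, Huiberts and Tiwari [5] bounded the tree size for logconcave data and a fixed number of rows by $n^{O(1)}e^{O(\sqrt{n\Delta})}$; see also [6]. Our upper bounds use the reduced-cost counting of [4] and an exponential moment as in [5]. We are not aware of a published lower bound that matches the leading constant of such an estimate.

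Exponential lower bounds for knapsacks go back to Jeroslow [7] and Chvátal [8]. Gu, Nemhauser and Savelsbergh [9] constructed instances that remain hard with LCIs. Hunsaker and Tovey [10] proved hardness with simple LCIs for Chvátal's random instances, in which profits equal weights. Knapsacks that are hard for variable branching but easy for other disjunctions appear in [11]. In our instances, profits are independent of weights, so dynamic programming solves them in expected polynomial time [12].

Our second moment argument follows the tradition of [2, 3]. The passage to random lattices is modeled on Marklof's treatment of Frobenius numbers [13]. The product measure in Section 4 is a standard tool for random partitions [14].

**Basic Definitions and Notation.** Let $\sigma=\sigma(n)\ge2$ divide $n$, and put
$$N=n/\sigma,\qquad m=\sigma-1,\qquad R=n^{1/(\sigma+1)}.$$
Partition $[n]$ into classes $W_1,\dots,W_\sigma$ of size $N$. Draw, independently and uniformly, $w_1,\dots,w_\sigma\in[1,2]$, $p_1,\dots,p_n\in[0,1]$ and $\theta\in[2/3,3/4]$. Set $a_i=w_j$ for $i\in W_j$ and $\beta=\theta\,a([n])$, where $a(S)=\sum_{i\in S}a_i$. Let $\mathrm{OPT}$ be the optimal value and $\mathrm{OPT}+\Delta$ the value of the LP relaxation. A statement holds *for arbitrary weights* if it remains true for every deterministic choice of $w=w(n)\in[1,2]^\sigma$.

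Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and *w.h.p.* means with probability tending to 1. We write $X=o_P(Y)$ if $X/Y\to0$ in probability. We write $X=O_P(Y)$ if for every $\varepsilon>0$ there is a $c$ with $\limsup_n\mathbb P(|X|>cY)\le\varepsilon$. The symbols $\Omega_P$ and $\Theta_P$ are defined accordingly. Since $e^t\ge t^2/2$, we have $\sigma R\ge\log^2n/(5\sigma)$. Thus $\sigma=o(\log n)$ implies both $R\to\infty$ and $\sigma R/\log n\to\infty$.

A *cover* is a set of items whose weight exceeds the capacity. An *LCI* of a knapsack with capacity $\beta$ is a valid inequality
$$x(C)+\sum_{i\notin C}\alpha_ix_i\le|C|-1+\alpha(D),$$
where $C$ and $D$ are disjoint, $|C|\ge2$, and $C$ is a minimal cover for the capacity $\beta-a(D)$. It is *simple* if $D=\emptyset$, and *integral* if all $\alpha_i$ are integers.

In a *tree*, each inner node branches on one free variable. Each node thus defines a knapsack in its free variables. The following cuts are *admissible* at a node:

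1. all integral LCIs of the knapsack of this node or of one of its ancestors;
2. all simple LCIs of the original knapsack, with arbitrary real coefficients.

The first family contains all sequential up- and down-liftings, including the LCIs of [1]. The second contains simultaneous and sequence-independent up-liftings such as those of [15, 16].

Let $T_{\rm cut}$ be the smallest number of nodes of a tree in which no leaf relaxation, strengthened by all admissible cuts, contains a point of value above $\mathrm{OPT}$. Define $T_{\min}$ in the same way without cuts. Let $T_{\max}$ be the largest number of nodes of a tree whose inner nodes all have LP value at least $\mathrm{OPT}$. Then
$$T_{\rm cut}\le T_{\min}\le T_{\max}.$$
Under every branching rule, best-bound branch-and-bound builds a tree of size between $T_{\min}$ and $T_{\max}$ [4, Lemma 1].

## 2 The Integrality Gap of Sparse Knapsacks

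Let $\Lambda\subseteq\mathbb R^m\times\mathbb R$ be a random lattice of determinant 1, drawn from the $\mathrm{SL}_\sigma(\mathbb R)$-invariant probability measure. Let $\mathcal L$ be its translate by a uniformly random point of $\mathbb R^\sigma/\Lambda$. Define
$$\Gamma_\sigma=\min\{\|y\|^2+h:(y,h)\in\mathcal L,\ h\ge0\},\qquad V=\frac{2(1-\theta)\|w\|_1}{\sigma\|w\|}.$$
Almost surely, $0<\Gamma_\sigma<\infty$.

**Theorem 1.**

(a) *If $\sigma=o(\log n)$, then $n\Delta=\Omega_P(\sigma^2R^2)$. This holds for arbitrary weights.*

(b) *If $\sigma\to\infty$ and $\sigma=o(\log n)$, then $n\Delta=(1+o_P(1))\,\sigma^2R^2/(4\pi e)$.*

(c) *If $\sigma$ is fixed, then $n\Delta/(Vn)^{2/(\sigma+1)}$ converges in distribution to $\sigma\Gamma_\sigma/2$.*

(d) *If $\sigma=\Omega(\log n)$, then $n\Delta=O_P(\log^2n)$.*

Section 2.1 expresses $\Delta$ as a nearly quadratic minimization problem over $\mathbb Z^\sigma$. Section 2.2 then proves the theorem.

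### 2.1 Background on Reduced Costs

Pack the items in order of decreasing $p_i/a_i$. Let $b$ be the first item that does not fit, and let $\bar x$ be the incidence vector of the items before it. Put
$$\lambda=p_b/a_b,\qquad s=\beta-a^\top\bar x\in[0,a_b),\qquad r_i=|p_i-\lambda a_i|.$$
Almost surely, $\bar x_i=1$ if and only if $p_i>\lambda a_i$. The LP value is $p^\top\bar x+\lambda s$, and every $x\in[0,1]^n$ satisfies
$$p^\top\bar x+\lambda s-p^\top x=\lambda(\beta-a^\top x)+\sum_ir_i|x_i-\bar x_i|.\tag{1}$$

For $\iota\in\{0,1\}$, let $W_j^\iota=\{i\in W_j:\bar x_i=\iota\}$. For an integer $t$, let $f_j(t)$ be the sum of the $|t|$ smallest $r_i$ in $W_j^0$ if $t\ge0$, and in $W_j^1$ if $t<0$. It is $\infty$ if there are too few items. With $f(u)=\sum_jf_j(u_j)$, Equation (1) gives
$$\Delta=\min\{\lambda(s-w^\top u)+f(u):u\in\mathbb Z^\sigma,\ w^\top u\le s\}.\tag{2}$$
In particular, $\Delta\le\lambda s\le1$. We write $u'$ and $w'$ for $u$ and $w$ without their first entries.

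To remove the dependencies in (2), let $\mathbb Q$ be the measure under which
$$w\in[1,2]^\sigma,\quad b\in[n],\quad\lambda\in[1/10,2/5],\quad s\in[0,2],\quad(p_i)_{i\ne b}\in[0,1]^{n-1}$$
are independent and uniform. Under $\mathbb Q$, we set $p_b=\lambda a_b$, let $\bar x_i=1$ if and only if $p_i>\lambda a_i$, and define $\Delta$ by (2).

**Lemma 2.** *Every event $\mathcal E$ in these variables satisfies $\mathbb P(\mathcal E)\le15\,\mathbb Q(\mathcal E)+o(1)$. This also holds conditionally on $w$, uniformly in $w$.*

*Proof.* Fix $w$ and let $A=a([n])\ge n$. The items with $p_i\le\lambda a_i$ have total weight in $[A/4,A/3+2]$. The expected weight of the items with $p_i\le a_i/10$ is at most $A/5$, and that of the items with $p_i\le2a_i/5$ is at least $2A/5$. By Chebyshev's inequality, $\lambda\in[1/10,2/5]$ w.h.p.

The map $(p,\beta)\mapsto(b,\lambda,s,(p_i)_{i\ne b})$ is injective, with $dp_b\,d\beta=a_b\,d\lambda\,ds$. Its image therefore has density at most $12a_b/A\le24/n$. The density of $\mathbb Q$ is $5/(3n)$. ∎

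Estimates in probability may thus be proved under $\mathbb Q$. Let $M_j^\iota(t)=|\{i\in W_j^\iota:r_i\le t\}|$.

**Lemma 3.** *Fix $\eta\in(0,1/4]$. Under $\mathbb Q$, and for arbitrary weights, there are random variables $E_j\ge1$ with $\sum_jE_j^2=O_P(\sigma)$ such that*
$$M_j^\iota(t)\le(1+\eta)Nt+E_j\quad(t\ge0),\qquad M_j^\iota(t)\ge(1-\eta)Nt-E_j\quad(0\le t\le\tfrac1{10}).\tag{3}$$
*If $\sigma=O(\log n)$, then, with error terms that do not depend on $u$,*
$$\begin{aligned}2Nf(u)&\ge(1-2\eta)\|u\|^2-O_P(\sigma)&&\text{for all }u\in\mathbb Z^\sigma,\\2Nf(u)&\le(1+4\eta)\|u\|^2+O_P(\sigma)&&\text{for all }u\in\mathbb Z^\sigma\text{ with }\|u\|\le\sqrt n.\end{aligned}\tag{4}$$

*Proof.* Condition on $w$, $b$ and $\lambda$, and note that $\lambda a_i\in[1/10,4/5]$. Apart from item $b$, the count $M_j^\iota(t)$ is a sum of $N$ or $N-1$ independent indicators. Each has mean at most $t$, with equality if $t\le1/10$.

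Let $t=\ell/N$ for an integer $\ell\ge0$. By Chernoff's bound, a deviation from the mean by more than $\eta\ell+x$ has probability at most $2e^{-c(\ell+x)}$, where $c=c(\eta)>0$. Sum over $\ell$ and use the monotonicity of $M_j^\iota$. This shows that the least $E_j\ge1$ satisfying (3) has an exponential tail depending only on $\eta$. Hence $\mathbb E E_j^2=O(1)$.

By (3), the $\ell$-th smallest reduced cost in $W_j^\iota$ is at least $(\ell-E_j)/((1+\eta)N)$. If $\ell+E_j\le N/20$, it is at most $(\ell+E_j)/((1-\eta)N)$. W.h.p., this condition holds for all $j$ and all $\ell\le\sqrt n$. In the respective ranges, summation gives
$$\frac{u_j^2-2E_j|u_j|}{1+\eta}\le2Nf_j(u_j)\le\frac{u_j^2+3E_j|u_j|}{1-\eta}.$$
Now (4) follows from $3E_j|u_j|\le\eta u_j^2+9E_j^2/(4\eta)$. ∎

For a constant $\gamma>0$, put
$$\varrho=\gamma R\sqrt{\sigma/(2\pi e)},\qquad U_\gamma=\{u'\in\mathbb Z^m:\|u'\|\le\varrho\}.$$
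The union of the unit cubes centered at $U_\gamma$ lies between the balls of radii $\varrho\pm\sqrt m/2$. For $\gamma R>3$, Stirling's formula yields
$$\frac{(\gamma R-3)^m}{3\sqrt m}\le|U_\gamma|\le2(\gamma R+3)^m.\tag{5}$$

### 2.2 Proof of Theorem 1

We will use repeatedly that $R^2/n=R^{-m}$.

*Proof of (a) and of the lower bound in (b).* Work under $\mathbb Q$ with $w$ fixed, and suppose that $2N\Delta\le(1-3\eta)\varrho^2$. Since $\sigma=o(\varrho^2)$, Inequality (4) shows that, outside an event of probability $o(1)$, an optimal $u$ in (2) has $u'\in U_\gamma$. Moreover,
$$0\le s-w^\top u\le10\Delta\le\delta:=\gamma^2\sigma^2R^{-m}.$$
For each $u'$, the event $s-w'^\top u'\in[0,\delta]+w_1\mathbb Z$ has probability at most $\delta$. By (5),
$$\mathbb Q\big(2N\Delta\le(1-3\eta)\varrho^2\big)\le2\gamma^2\sigma^2(\gamma+3/R)^{\sigma-1}+o(1).$$
For small $\gamma$, this is $O(\gamma^2)+o(1)$ uniformly in $\sigma$, which proves (a). If $\sigma\to\infty$, it tends to zero for every $\gamma<1$. Letting $\gamma\uparrow1$ and $\eta\downarrow0$ gives the lower bound in (b). ∎

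For the upper bound, we show that this union bound is essentially tight.

**Lemma 4.** *Let $U\subseteq\mathbb Z^m$ be finite and non-empty, and let $0<\delta\le1\le B$. Let $w'\in[1,2]^m$ and $s\in[0,B]$ be independent and uniform. Then the number $Y$ of $u'\in U$ with $s-w'^\top u'\in[0,\delta]+B\mathbb Z$ satisfies*
$$\frac{\operatorname{Var}Y}{(\mathbb EY)^2}\le\frac{2mB(1+B)^m+eB/\delta}{|U|}.$$

*Proof.* Let $c_t$, $t\in\mathbb Z$, be the Fourier coefficients of $(B/\delta)\mathbf 1_{[0,\delta]}$ on $\mathbb R/B\mathbb Z$. Then $|c_t|\le1$ and $\sum_t|c_t|^2=B/\delta$. With $\varphi(\xi)=|U|^{-1}\sum_{u'\in U}e^{2\pi\mathrm i\,\xi^\top u'}$, Parseval's identity shows that the left-hand side equals
$$\sum_{t\ne0}|c_t|^2\,\mathbb E|\varphi(tw'/B)|^2.$$
The function $|\varphi|^2$ is $\mathbb Z^m$-periodic with mean $1/|U|$. The point $tw'/B$ is uniform in a cube of side $|t|/B$. Covering this cube by unit cubes gives
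$$\mathbb E|\varphi(tw'/B)|^2\le(1+B/|t|)^m/|U|.$$
The numerator is at most $(1+B)^m$ for $|t|\le mB$, and at most $e$ otherwise. ∎

*Proof of the upper bound in (b), and of (d) for $\sigma=\Theta(\log n)$.* Fix an integer $\ell\ge2$, and put $B=w_1+\dots+w_\ell$ and $\delta=R^{-m}$. In case (b), fix any $\gamma>1$. In case (d), take $\gamma=2\ell+5$.

Consider the measure under which $B\in[\ell,2\ell]$ is uniform and, given $B$, the pair $(w',s)$ is as in Lemma 4. Its density is at least $1/(2\ell^2)$. Under $\mathbb Q$, the density of $(B,w',s)$ is at most $1/2$. We may thus use the new measure at the price of a factor $\ell^2$ in the failure probability.

Apply Lemma 4 to $U_\gamma$. By (5), its bound tends to zero in both cases, so $Y>\mathbb EY/2$ w.h.p. Call $u'$ *balanced* if $|w'^\top u'|\le\ell^{1/4}\varrho$. The set $U_\gamma$ is invariant under sign changes of coordinates. By Hoeffding's inequality, for every $w'$, at most a fraction $2e^{-\sqrt\ell/8}$ of it is unbalanced. By Markov's inequality, unbalanced vectors contribute $\mathbb EY/2$ or more to $Y$ with probability at most $4e^{-\sqrt\ell/8}$.

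Hence, with $\mathbb Q$-probability at least $1-4\ell^2e^{-\sqrt\ell/8}-o(1)$, there are a balanced $u'\in U_\gamma$ and an integer $g$ with
$$0\le s-w'^\top u'-gB\le\delta.$$
Here $|g|\le(\ell^{1/4}\varrho+2)/\ell$. Adding $g$ to the first $\ell$ entries of $(0,u')$ gives a feasible vector for (2). Its slack is at most $\delta$, and its norm is at most $(1+\ell^{-1/4})\varrho+2$. By (4),
$$2N\Delta\le2R^2/\sigma+(1+4\eta)\big((1+\ell^{-1/4})\varrho+2\big)^2+O_P(\sigma).$$
In case (b), let $\gamma\downarrow1$, $\eta\downarrow0$ and $\ell\to\infty$. In case (d), we have $R=O(1)$, and taking $\ell$ large gives $n\Delta=O_P(\sigma^2)$. ∎

*Proof of (d) in general.* By passing to subsequences, it remains to treat $\sigma/\log n\to\infty$. We use a theorem of Lueker [17]: there is a constant $c_0$ such that, given at least $c_0\log n$ independent uniform numbers in $[-1,1]$, w.h.p. every point of $[-1/2,1/2]$ is within $1/n$ of a subset sum.

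Work under $\mathbb Q$. Let $c$ be a large constant and $t=c\log n/n$. Split the classes not containing $b$ into two halves. A class of the first half is *useful* if $M_j^0(t)\ge1$, and a class of the second half is useful if $M_j^1(t)\ge1$. These events are independent of each other and of $w$. Each has probability $1-(1-t)^N=(1+o(1))Nt$. So w.h.p. we can form $\lfloor(c/3)\log n\rfloor$ disjoint pairs $(j,j')$ of useful classes, one from each half.

Adding $1$ to $u_j$ and subtracting $1$ from $u_{j'}$ costs at most $2t$ and changes the weight by $w_j-w_{j'}$. These differences are independent with density $1-|x|$. Each can therefore be generated as a uniform number in $[-1/2,1/2]$ with probability $1/2$. For large $c$, w.h.p. the uniform ones fill eight groups of size at least $c_0\log n$.

In each group, choose a subset sum within $1/n$ of $s/8-1/n$. The total lies in $[s-16/n,s]$, and (2) gives $\Delta=O(\log^2n/n)$. ∎

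For fixed $\sigma$, we use the equidistribution of expanding horospheres.

**Theorem 5** (see [13, Theorem 4]). *Let $\psi\in\mathbb R^m$ be a random vector with a density, and let*
$$\Lambda_R(\psi)=\big\{\big(u'/R,\,-R^m(u_1+\psi^\top u')\big):u\in\mathbb Z^\sigma\big\}.$$
*As $R\to\infty$, the pair $(\psi,\Lambda_R(\psi))$ converges in distribution to $(\psi,\Lambda)$, with $\Lambda$ independent of $\psi$.*

*Proof of (c).* We work under $\mathbb P$. The weight outside $\bar x$ is $(1-\theta)N\|w\|_1+O(1)$. By the Glivenko–Cantelli theorem, it also equals $\lambda N\|w\|^2+o_P(n)$. Hence $\lambda=\bar\lambda+o_P(1)$, where $\bar\lambda=(1-\theta)\|w\|_1/\|w\|^2$.

Let $\zeta\in[0,1]$ and $\chi\in[0,1]^m$ be further independent uniform variables. Put $\beta^*=\beta+w_1\zeta$ and $s^*=s+w_1\zeta\le4$. Replacing $\beta$ by $\beta^*$ changes the distribution of the instance by $O(1/n)$ in total variation, and it changes $V$ by $O(1/n)$. It thus suffices to study the gap for capacity $\beta^*$.

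Identity (1) remains true for $(\beta^*,s^*)$ with the old $\bar x$, $\lambda$ and $r$. The capacity $s^*$ can be filled fractionally by the four cheapest items of $W_1^0$. So, up to $f_1(4)=O_P(1/n)$, the new gap equals the value $\Delta^*$ of (2) with $s^*$ in place of $s$.

Let $\psi=w'/w_1$, and map each $u\in\mathbb Z^\sigma$ to
$$(y,h)=\big((u'+\chi)/R,\ R^m(s^*-w^\top u)/w_1\big).$$
The image $\mathcal L_R$ is a translate of $\Lambda_R(\psi)$. Given the instance, the translation is uniform modulo this lattice, because of $\zeta$ and $\chi$. Applying Theorem 5 conditionally on $w_1$ and $\theta$, we find that $(w,\theta,\mathcal L_R)$ converges in distribution to $(w,\theta,\mathcal L)$, with $\mathcal L$ independent of $(w,\theta)$.

The vector $u$ is feasible if and only if $h\ge0$, and $u/R=(-\psi^\top y,y)+O((1+|h|)/R)$. By (4), its objective value multiplied by $R^m$ equals
$$\bar\lambda w_1h+\frac\sigma2\big(\|y\|^2+(\psi^\top y)^2\big)\tag{6}$$
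up to $o_P(1)$, uniformly on bounded sets. On all of $\{h\ge0\}$, it is at least $h/10+\|y\|^2/4-o_P(1)$.

The minimum of (6) over the points with $h\ge0$ is continuous at every translated lattice that avoids $\{h=0\}$, and $\mathcal L$ does so almost surely. Hence $R^m\Delta^*$ converges, jointly with $(w,\theta)$, to this minimum over $\mathcal L$.

Finally, a linear substitution in $y$ and a scaling of $h$ turn (6) into $\|y\|^2+h$. Their combined determinant is
$$\bar\lambda w_1(\sigma/2)^{m/2}\sqrt{1+\|\psi\|^2}=V(\sigma/2)^{(\sigma+1)/2}.$$
The map $(y,h)\mapsto(\sqrt t\,y,th)$ has the same determinant for $t=(\sigma/2)V^{2/(\sigma+1)}$. By the $\mathrm{SL}_\sigma(\mathbb R)$-invariance of $\mathcal L$, the minimum is distributed as $t\,\Gamma_\sigma$ given $(w,\theta)$. ∎

## 3 Points That Satisfy All Lifted Cover Inequalities

This section is deterministic. We show that a point on the knapsack hyperplane satisfies all integral LCIs once it has enough fractional entries in two suitable weight classes. The required number of entries depends neither on $n$ nor on the size of the lifting coefficients.

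Let $0<\varepsilon\le1/16$ and let $L\ge1$ be an integer. Two weights $\omega,\omega'$ form an *$(\varepsilon,L)$-good pair* if

* $|\omega-\omega'|\ge10\varepsilon$, and
* every closed interval of length $\varepsilon$ in $[-7,7]$ contains a number $g\omega+g'\omega'$ with integers $|g|,|g'|\le L$.

Consider any knapsack with weights in $[1,2]$, and let $q\in(0,1/2]$. A point $y$ of the unit cube is *$(\varepsilon,L,q)$-spread* if $a^\top y=\beta$ and, for each weight of some good pair, at least $4L/(q\varepsilon)$ items of this weight satisfy $y_i\in[q,1-q]$.

**Proposition 6.** *A spread point satisfies every integral LCI. It also satisfies every LCI whose cover contains two items with weights differing by at least $10\varepsilon$.*

The reason is that an inequality cutting off a spread point can only be tight at solutions that nearly fill the knapsack.

**Lemma 7.** *Let $\alpha^\top x\le\alpha_0$ be valid for the knapsack and violated by an $(\varepsilon,L,q)$-spread point $y$. Then there is a $\mu>0$ such that every feasible binary $x$ satisfies*
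$$\alpha_0-\alpha^\top x>\mu\big(\min\{1,\beta-a^\top x\}-10\varepsilon\big).\tag{7}$$
*If $\alpha$ is integral, then $\mu\ge1/(6\varepsilon)$.*

*Proof.* Maximize $\alpha^\top x$ over the LP relaxation. Let $x^*$ be an optimal vertex, let $\mu\ge0$ be an optimal multiplier of the knapsack row, and put $d=\alpha-\mu a$. Since $\alpha^\top x^*>\alpha_0$, the vertex has exactly one fractional entry, and $d$ vanishes there. Rounding this entry down gives a feasible point, so $0<\alpha^\top x^*-\alpha_0\le2\mu$. Therefore $\mu>0$ and
$$2\mu\ge\alpha^\top x^*-\alpha^\top y=\sum_i\big(\max\{d_i,0\}-d_iy_i\big)\ge q\sum_{i:\,y_i\in[q,1-q]}|d_i|.$$
At most $2L/(q\varepsilon)$ terms of the last sum exceed $\mu\varepsilon/L$. For the good pair $\omega,\omega'$, we thus find sets $J,J'$ of items with these weights such that
$$|J|,|J'|\ge\frac{2L}{q\varepsilon},\qquad y_i\in[q,1-q]\ \text{ and }\ |d_i|\le\frac{\mu\varepsilon}L\quad(i\in J\cup J').$$

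Choose $|g|,|g'|\le L$ with $g\omega+g'\omega'\in[3\varepsilon,4\varepsilon]$. For $i\in J$ and $i'\in J'$, we get $g\alpha_i+g'\alpha_{i'}\in[\mu\varepsilon,6\mu\varepsilon]$. If $\alpha$ is integral, this number is a positive integer, which proves the last assertion.

To prove (7), put $t=\min\{1,\beta-a^\top x\}$ and $\hat y=(x+y)/2$. Then $a^\top\hat y+t/2\le\beta$. We round $\hat y$ to a binary point $\hat x$ that uses this spare capacity.

Let $I$ be the complement of $J\cup J'$. Take a vertex of $\{z\in[0,1]^I:a_I^\top z=a_I^\top\hat y_I\}$ that maximizes $d_I^\top z$. It has at most one fractional entry, which we round so that $d_I^\top z$ does not decrease. This yields $\hat x_I$ with
$$d_I^\top\hat x_I\ge d_I^\top\hat y_I,\qquad|a_I^\top(\hat x_I-\hat y_I)|\le2.$$

From $J$ and $J'$, we select $\lfloor\hat y(J)\rfloor+g$ and $\lfloor\hat y(J')\rfloor+g'$ items, for new integers $g,g'$. With $g=g'=0$, the difference $a^\top\hat y+t/2-a^\top\hat x$ would lie in $[-2,6.5]$. Since the pair is good, we can choose $|g|,|g'|\le L$ that bring this difference into $[0,\varepsilon]$. The selection is possible because $\hat y(J)$ and $|J|-\hat y(J)$ are at least $q|J|/2\ge L+1$, and likewise for $J'$. The resulting point $\hat x$ is feasible.

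Within $J$, we select the items with the largest $d_i$. Their number differs from $\hat y(J)$ by at most $2L$, so $d_J^\top\hat x_J\ge d_J^\top\hat y_J-2\mu\varepsilon$. We do the same in $J'$. Consequently,
$$\alpha_0\ge\mu a^\top\hat x+d^\top\hat x\ge\alpha^\top\hat y+\mu\Big(\frac t2-5\varepsilon\Big)>\frac{\alpha^\top x+\alpha_0}2+\mu\Big(\frac t2-5\varepsilon\Big),$$
which is (7). ∎

*Proof of Proposition 6.* Suppose that an LCI with sets $C$ and $D$ is violated.

If it is integral, let $x$ be the incidence vector of $C\cup D$ with two items of $C$ removed. The LCI has slack 1 at $x$, and the knapsack has slack at least 1. Lemma 7 gives $1>(1-10\varepsilon)/(6\varepsilon)\ge1$, a contradiction.

If $i,i'\in C$ satisfy $a_i-a_{i'}\ge10\varepsilon$, remove only $i$. The LCI is then tight. Since $C$ is minimal, the knapsack has slack at least $a_i-a_{i'}$. This contradicts (7). ∎

## 4 The Size of Branch-and-Cut Trees

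We return to random instances and put
$$H=\pi\sqrt{2n\Delta/3}.$$

**Theorem 8.** *Let $\sigma=o(\log n)$.*

(a) *Both $\log T_{\min}$ and $\log T_{\max}$ equal $(1+o_P(1))H$. This holds for arbitrary weights.*

(b) *For random weights,*
$$1-\frac1\sigma-o_P(1)\le\frac{\log T_{\rm cut}}H\le\sqrt{1-\frac1\sigma}+o_P(1).$$

Together with Theorem 1, this yields our main result.

**Corollary 9.** *Consider random weights, and let $T$ be any of $T_{\rm cut}$, $T_{\min}$ and $T_{\max}$.*

(a) *We have $\log T=O_P(\log n)$ if and only if $\sigma=\Omega(\log n)$.*

(b) *If $\sigma=o(\log n)$, then $\log T=\Theta_P(\sigma R)$. If also $\sigma\to\infty$, then*
$$\log T=(1+o_P(1))\sqrt{\pi/(6e)}\;\sigma R.$$

(c) *If $\sigma$ is fixed and $T\in\{T_{\min},T_{\max}\}$, then $(Vn)^{-1/(\sigma+1)}\log T$ converges in distribution to $\pi\sqrt{\sigma\Gamma_\sigma/3}$.*

For the proof of Theorem 8, we rescale the reduced costs. Put
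$$k=\sqrt{n\Delta},\qquad z_i=nr_i/k,$$
so that $r(S)\le\Delta$ if and only if $z(S)\le k$. We have $k\le\sqrt n$. By Theorem 1(a), both $\sigma$ and $\log n$ are $o_P(k)$.

Fix $\kappa>0$. For large $n$, Inequalities (3) give
$$\sum_{j,\iota}\ \sup_{0\le t\le\kappa}\big|M_j^\iota(tk/n)-tk/\sigma\big|\le2\eta\kappa k+O_P(\sigma).$$
As $\eta$ is arbitrary, this sum is $o_P(k)$. Integration by parts shows that every fixed continuously differentiable function $g$ satisfies
$$\sum_{j,\iota}\Big|\sum_{i\in W_j^\iota:\,z_i\le\kappa}g(z_i)-\frac k\sigma\int_0^\kappa g(z)\,dz\Big|=o_P(k).\tag{8}$$
We also need the identities
$$\int_0^\infty\log(1+e^{-\tau z})\,dz=\int_0^\infty\frac{\tau z}{1+e^{\tau z}}\,dz=\frac{\pi^2}{12\tau}\qquad(\tau>0).\tag{9}$$

### 4.1 Proof of the Upper Bounds

Consider a tree that branches only on variables in a set $I$ and whose inner nodes have LP value at least $\mathrm{OPT}$. For an inner node, let $S$ be the set of variables fixed to the opposite of their value in $\bar x$. By (1), $r(S)\le\Delta$. Distinct nodes of equal depth have distinct sets $S$. The tree thus has at most $2n\mathcal N(I)+1$ nodes, where, for every $t>0$,
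$$\mathcal N(I):=|\{S\subseteq I:r(S)\le\Delta\}|\le e^{t\Delta}\prod_{i\in I}(1+e^{-tr_i}).\tag{10}$$

Let $I$ consist of $\phi\sigma$ classes, with $\phi\in[1/2,1]$, and take $t=\tau n/k$. Since $\log(1+e^{-\tau z})$ is decreasing, the first inequality of (3) and Equation (9) give
$$\log\mathcal N(I)\le\tau k+(1+\eta)\frac{\phi\pi^2k}{6\tau}+O_P(\sigma).$$
With $\tau=\pi\sqrt{\phi/6}$ and $\eta\downarrow0$, the tree has at most $\exp((\sqrt\phi+o_P(1))H)$ nodes. The case $\phi=1$ bounds $T_{\max}$.

For $T_{\rm cut}$, let $W_j$ be the heaviest class. Branch on variables outside $W_j$ as long as one of them is free and the LP value exceeds $\mathrm{OPT}$. This tree has $\phi=1-1/\sigma$. It remains to close the feasible leaves at which exactly $W_j$ is free.

At such a leaf, let $F_1$ be the set of variables fixed to 1, and put $g=\lfloor(\beta-a(F_1))/w_j\rfloor$. If $g\ge N$, the relaxation is integral. Otherwise, choose $G\subseteq W_j$ with $|G|=g+1$ and an inclusion-minimal $F'\subseteq F_1$ such that $F'\cup G$ is a cover. This cover is minimal, because removing an item of $G$ leaves weight at most $a(F_1)+gw_j\le\beta$.

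As $w_j$ is the largest weight, the extended cover inequality [18]
$$x(F')+x(W_j)\le|F'|+g$$
is valid, and it is a simple LCI. At the leaf, it reads $x(W_j)\le g$, which describes the integer hull within the cube. ∎

### 4.2 Proof of the Lower Bounds

We send a random binary point down a smallest tree and show that its leaf has small probability. Estimates in probability now refer jointly to the instance and to this point.

Fix $\tau>\tau_0:=\pi/\sqrt6$, $\kappa>0$ and $\eta>0$. Let $q(z)=1/(1+e^{\tau z})$ and $q_0=q(\kappa)$. The *core* is $Z=\{i:z_i\le\kappa\}$, and (8) gives $|Z|=(2\kappa+o_P(1))k$. Given the instance, obtain $X$ from $\bar x$ by flipping each entry $i\in Z$ independently with probability $q(z_i)$.

Let $v$ be the leaf whose fixings agree with $X$, and let $P(v)$ be its probability given the instance. Let $F$ be the set of core variables that are free at $v$.

*Step 1: A large set $F$ yields a point of value above $\mathrm{OPT}$.* The function $c(x)=\sum_iz_i|x_i-\bar x_i|$ is affine on the cube. Given the instance, (8) and (9) show that
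$$\mathbb E\,c(X)\le(\tau_0/\tau)^2k+o_P(k),\qquad\mathbb E\,a^\top X=\beta+o_P(k).$$
The second estimate holds because the main terms for $W_j^0$ and $W_j^1$ cancel. Both variances are $O(|Z|)$.

Let $y$ be the conditional expectation of $X$ given the instance and $v$. Conditional expectation does not increase variance, so Chebyshev's inequality gives
$$c(y)\le(\tau_0/\tau)^2k+o_P(k),\qquad a^\top y=\beta+o_P(k).$$
The point $y$ respects the fixings of $v$. Conditioning on $v$ does not affect the free entries of $X$, so $y_i\in[q_0,1-q_0]$ for $i\in F$.

Suppose that $|F|\ge\eta k$. Subtract $(a^\top y-\beta)/a(F)=o_P(1)$ from every entry in $F$. Outside an event of probability $o(1)$, the resulting point $y'$ satisfies
$$a^\top y'=\beta,\qquad c(y')<k,\qquad y'_i\in[q_0/2,1-q_0/2]\quad(i\in F).\tag{11}$$
By (1), we have $p^\top y'>\mathrm{OPT}$.

*Step 2: The probability of the leaf.* For $i\in Z$, let $I_i$ be the negative logarithm of the probability of the value taken by $X_i$. Then
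$$0\le I_i\le\log(1/q_0),\qquad-\log P(v)=I(Z\setminus F).$$
The mean of $I_i$ is $\tau z_iq(z_i)+\log(1+e^{-\tau z_i})$. Put
$$h=2\int_0^\kappa\big(\tau zq(z)+\log(1+e^{-\tau z})\big)\,dz.$$
The standard deviations of the $\sigma$ sums $I(Z\cap W_j)$ add up to $O(\sqrt{\sigma|Z|})=o_P(k)$. Together with (8), this gives
$$\sum_j\big|I(Z\cap W_j)-hk/\sigma\big|=o_P(k).\tag{12}$$
By (9), $h$ tends to $\pi\sqrt{2/3}=H/k$ as $\kappa\to\infty$ and $\tau\downarrow\tau_0$.

*Step 3: Trees without cuts.* No leaf relaxation contains a point as in (11). Hence $|F|<\eta k$ w.h.p., and (12) gives
$$-\log P(v)\ge\big(h-\eta\log(1/q_0)-o_P(1)\big)k.$$
Put $h'=h-\eta\log(1/q_0)-\eta$. Then, w.h.p. over the instance, the leaves of probability at most $e^{-h'k}$ have total probability at least $1/2$. There are at least $e^{h'k}/2$ of them. Letting $\eta\downarrow0$, then $\kappa\to\infty$, and then $\tau\downarrow\tau_0$ proves Theorem 8(a).

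*Step 4: Almost all pairs of weights are good.* If $\omega/\omega'$ is irrational, then $\omega\mathbb Z+\omega'\mathbb Z$ is dense. For every $\varepsilon$, there is thus an $L(\varepsilon)$ such that two random weights fail to be $(\varepsilon,L(\varepsilon))$-good with probability at most $21\varepsilon$. Let $\varepsilon=\varepsilon(n)$ tend to zero so slowly that $L=L(\varepsilon)$ satisfies $L/\varepsilon=o(R)$.

The number of pairs of classes that are not good is then $o_P(\sigma^2)$. A family of $\nu$ classes without a good pair contains $\binom\nu2\ge(\nu-1)^2/2$ such pairs. Therefore,
$$\text{every family of classes without a good pair has at most }1+o_P(\sigma)\text{ members.}\tag{13}$$

A cover of the original knapsack carries more than two thirds of the total weight. As weights lie in $[1,2]$, it meets more than $\sigma/2$ classes, and hence at least $1+\sigma/4$ classes. By (13), w.h.p. every such cover contains two weights that differ by at least $10\varepsilon$.

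*Step 5: Trees with cuts.* Call class $j$ *open* if $|F\cap W_j|\ge\eta k/\sigma$. Since $k/\sigma=\Omega_P(R)$, w.h.p. we have $\eta k/\sigma\ge8L/(q_0\varepsilon)$.

Suppose that $|F|\ge\eta k$ and that two open classes form a good pair. Then the point $y'$ of (11) is $(\varepsilon,L,q_0/2)$-spread for the knapsack of $v$ and for that of each ancestor. By Proposition 6 and Step 4, it satisfies every admissible cut. This contradicts $p^\top y'>\mathrm{OPT}$.

So w.h.p., either $|F|<\eta k$ or, by (13), at most $1+o_P(\sigma)$ classes are open. The classes that are not open contain fewer than $\eta k$ elements of $F$ in total. Sum (12) over all classes in the first case, and over the classes that are not open in the second. In both cases,
$$-\log P(v)\ge\Big(\big(1-\tfrac1\sigma\big)h-\eta\log(1/q_0)-o_P(1)\Big)k.$$
Counting leaves as in Step 3 proves Theorem 8(b). ∎

### 4.3 Proof of Corollary 9

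Let $\sigma=o(\log n)$. Every subsequence has a further subsequence on which $\sigma$ is constant or tends to infinity. Theorem 1 therefore gives $n\Delta=\Theta_P(\sigma^2R^2)$. Parts (b) and (c) follow by inserting Theorem 1 into Theorem 8.

If $\sigma\ne\Omega(\log n)$, then (b) applies on a subsequence on which $\sigma R/\log n\to\infty$. This proves necessity in (a).

For sufficiency, take $I=[n]$ and $t=n/\log n$ in (10). Under $\mathbb Q$, each $r_i$ with $i\ne b$ has density at most 2, so $\mathbb E\sum_ie^{-tr_i}\le1+2\log n$. By Theorem 1(d), $t\Delta=O_P(\log n)$. Hence $\log T_{\max}=O_P(\log n)$. ∎

## 5 Branching on Weight Classes

The lower bound counts the many ways of choosing items within the classes. It disappears if we branch on the number of chosen items instead.

**Proposition 10.** *Consider random weights and $\sigma=o(\log n)$. Suppose that best-bound branch-and-bound computes an optimal vertex $x^*$ at each node and branches on $x(W_j)\le\lfloor x^*(W_j)\rfloor$ or $x(W_j)\ge\lceil x^*(W_j)\rceil$ for a fractional count $x^*(W_j)$. Then its tree has at most*
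$$e^{O_P(\sigma)}\,n^{(\sigma-1)/(\sigma+1)}$$
*nodes, without any cuts.*

*Proof.* In the coordinates $u_j=x(W_j)-\bar x(W_j)$, a node is a box with integral bounds. Its relaxation is a product of integral polytopes, one per class, intersected with the knapsack halfspace. If all counts of $x^*$ are integral, the LP value is attained by a binary point and the node is a leaf. Otherwise, $x^*$ lies on the knapsack hyperplane and on an edge of the product, so exactly one count is fractional.

The corresponding point $u$ then lies inside an edge of the grid $\mathbb Z^\sigma$. This edge belongs to the box of the node but not to the box of either child. Different inner nodes thus give different edges.

By (1), the linear interpolation of $f$ at $u$ is at most $\Delta$. So one endpoint $\hat u$ satisfies $f(\hat u)\le\Delta$ and $|w^\top\hat u-s|\le2$. By (4) and $n\Delta=O_P(\sigma^2R^2)$, all such endpoints have $\hat u'\in U_\gamma$ for some $\gamma=O_P(1)$. Each $\hat u'$ leaves at most five choices for $\hat u_1$, and each $\hat u$ lies on $2\sigma$ edges. The claim follows from (5). ∎

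**Conclusions.** In our random model, sparsity alone moves variable branching from polynomial to superpolynomial trees, and the transition occurs at $\sigma$ of order $\log n$. Below the transition, LCIs remove the need to branch on one weight class. Even with exact separation and a perfect branching rule, they save asymptotically at most a fraction $1/\sigma$ of the logarithm of the tree size. Branching on class counts gives a sublinear tree for fixed $\sigma$. For binary $x$, the outputs of the sorting networks in [1] are the indicators of these disjunctions, which suggests testing them as branching variables.

For fixed $\sigma$, we have not determined the exact factor between $1-1/\sigma$ and $\sqrt{1-1/\sigma}$. Our lower bounds concern a single row with real data and the admissible cuts of Section 1. They do not cover dominance rules, fractional down-liftings, or other families such as mixed-integer rounding cuts.
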